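\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{natbib,parskip,amsmath,amssymb,amsthm,booktabs,enumitem,algorithm}
\usepackage[noend]{algpseudocode}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{model}{Model}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\E}{\mathbb E}
\newcommand{\cN}{\mathcal N}
\newcommand{\mo}{\mathcal O}
\newcommand{\one}{\mathbf 1}
\newcommand{\bit}{\mathrm{bit}}
\newcommand{\Mul}{\mathsf{Mul}}
\newcommand{\hi}{\mathrm{hi}}
\newcommand{\lo}{\mathrm{lo}}
\DeclareMathOperator{\cs}{cs}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\sign}{sign}

\title{Sharp Computational Thresholds for Sparse PCA\\ via Homomorphic Encryption}
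\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sparse Principal Component Analysis (Sparse PCA) becomes easy once the block of correlated features is known. Finding that block from samples is believed to be hard in a range where it is statistically possible. The reductions supporting this belief start from planted clique and its relatives, which are themselves hidden-block problems.
We give a reduction from a cryptographic problem instead: learning with errors (LWE) in the circular form that underlies fully homomorphic encryption. We assume that this problem cannot be solved in time $\exp(\mo(\lambda^{\alpha}))$ in dimension $\lambda$, for some $\alpha>1/2$.
The resulting statistical--computational gaps are polynomial, and their exponents are sharp.
In the Gaussian spiked covariance model with $d$ features, $d^{o(1)}$ samples and signal-to-noise ratio $\frac16\log d$ per feature, a spike is detectable from sparsity $d^{5/12}$, but detectable in polynomial time only from sparsity $d^{1/2}$.
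For a hidden block of logarithmically many binary features with correlation $\delta$, about $\delta^{-1}$ samples suffice, but every polynomial-time algorithm needs $\delta^{-2+o(1)}$, which covariance thresholding attains.
Both results follow from one simulation theorem, which shows that the high-degree part of a small perturbation on hidden coordinates is computationally invisible.
\end{abstract}

\section{Introduction}
\label{sec:intro}

This paper concerns the computational limits of Sparse PCA. Given a covariance matrix on $d$ features, the task is to find the direction of largest variance among those that use at most $k$ features. The worst-case problem admits no approximation scheme unless $\mathrm P=\mathrm{NP}$ \citep{cpr}, so fast methods rely on structure in the data. \citet{dzz} rely on hidden blocks. They threshold the entries of the matrix, split it into connected components, and solve a small problem in each component.

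Thresholding succeeds when a block can be seen in the individual entries. A block may also be statistically detectable long before that point. Can any efficient method find it there? The standard setting for this question is the spiked covariance model \citep{jl}, in which the population covariance has exactly one nontrivial block.

Since the work of \citet{br}, negative answers have been derived from the planted clique conjecture and its variants \citep{gmz,bb}. That conjecture also asserts that a hidden block is hard to find, so an algorithmic advance on hidden blocks could remove the assumption and the conclusion together. It is therefore desirable to have evidence from a problem of a different kind. We provide such evidence: an algorithm that improves on the simplest second-moment tests by a polynomial factor, in the regimes below, would recover the secret key of the fully homomorphic encryption scheme of \citet{gsw} far faster than any known attack.

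\textbf{Our contributions.}
\begin{itemize}[leftmargin=*]
\item We reduce circular LWE to detection in the standard Gaussian spiked covariance model (Theorem~\ref{thm:main}). We know of no published reduction to this model from a lattice assumption. The reduction locates the exponent of the computational threshold exactly, at $k=d^{1/2}$, in a regime where the statistical threshold is $k=d^{5/12}$ (Corollary~\ref{cor:threshold}).
\item For a hidden block of binary features, we prove that covariance thresholding has the optimal sample exponent among polynomial-time algorithms, although exhaustive search needs almost quadratically fewer samples. If circular LWE is nearly exponentially hard, then the $d^{k}$ running time of exhaustive search is also nearly optimal in between (Theorem~\ref{thm:binary}).
\item We prove a general simulation theorem (Theorem~\ref{thm:simulation}). For a class of planted models, it derives the prediction of the low-degree heuristic from a cryptographic assumption.
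\end{itemize}
The advance over the planted clique results lies in the assumption. Those results cover wider parameter ranges, including the gap between $k$ and $k^2$ samples, which we do not obtain.

\textbf{Our techniques.}
We split the LWE secret into short shares, any $\kappa$ of which determine it, and use each share as the address of one hidden coordinate. Homomorphic evaluation then lets us plant a correlation on \emph{any} set of at least $\kappa$ hidden coordinates without knowing where they are. Mixing these correlations reproduces all terms of degree at least $\kappa$ in a truncated likelihood ratio. We cannot reproduce the remaining terms, but below the algorithmic threshold they are statistically negligible. This is why the bounds are sharp.

\textbf{Paper organization.}
Section~\ref{sec:setting} defines the model and the assumption. Section~\ref{sec:approach} presents the reduction and its consequences for Gaussian data. Section~\ref{sec:extensions} treats binary features, and Section~\ref{sec:discussion} discusses what remains open. Further related work and all proofs are in the appendix.

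\section{Problem setting and motivation}
\label{sec:setting}

\begin{model}[Spiked covariance]
\label{model:gauss}
Fix $\beta\in(0,1)$ and $r>0$, and let
\[
k=\lceil d^{1-\beta}\rceil,\qquad \theta=\frac{2rk\log d}{m}.
\]
We observe $X\in\R^{m\times d}$. Under the null hypothesis its rows are i.i.d.\ $\cN(0,I_d)$. Under the planted hypothesis they are i.i.d.\ $\cN(0,I_d+\theta vv^\top)$, where $v$ is uniform among vectors with $k$ entries equal to $\pm1/\sqrt k$ and all other entries zero.
\end{model}

The quantity $m\theta/k=2r\log d$ is the signal-to-noise ratio of one feature in the support, and $(\beta,r)$ is the usual calibration for rare and weak signals \citep{dj}. A test \emph{detects} a model if its acceptance probabilities under the two hypotheses differ by at least a positive constant for all large $d$.

We turn to the assumption. Let $\lambda$ be the security parameter, let $q$ be a prime with $\lambda^5\le q\le\lambda^{\mo(1)}$, and let $\ell=\lceil\log_2q\rceil$. Fix an error distribution on the integers in $[-\lambda,\lambda]$, for example a truncated discrete Gaussian of width $2\sqrt\lambda$. For a secret $s\in\Z_q^\lambda$, an \emph{encryption} of $n\in\Z_q$ is a pair $(a,\langle a,s\rangle+n+e)$ with a uniform $a\in\Z_q^\lambda$ and an independent error $e$ \citep{regev}. Put $\bar s=(-s,1)$, and let $\bit_1(s),\dots,\bit_{\lambda\ell}(s)$ be the binary digits of the entries of $s$.

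\begin{definition}[Circular LWE]
The input $K$ consists of independent encryptions $K_{t,l,j}$ of $2^j\,\bar s_l\,\bit_t(s)$, for $t\in[\lambda\ell]$, $l\in[\lambda+1]$ and $0\le j<\ell$. The algorithm may also request fresh encryptions of $0$. It \emph{solves} circular LWE if, for uniform $s$ and all large $\lambda$, it outputs $s$ with probability at least $2/3$.
\end{definition}

\begin{assumption}
\label{ass}
For some $\alpha\in(1/2,1)$ and some choice of $q$ and of the error distribution, circular LWE cannot be solved in time $\exp(\mo(\lambda^\alpha))$.
\end{assumption}

The list $K$ is the encryption of the bits of $s$ under $s$ in the scheme of \citet{gsw}, that is, its bootstrapping key. We assume only that the secret key is hard to recover from it. With Gaussian errors, the best known attacks take time $\exp(\Omega(\lambda))$. Unlike plain LWE, the circular problem has no known reduction from worst-case lattice problems; see \citet{mv}.

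\textbf{Motivating idea.}
In Model~\ref{model:gauss} we can write $X=Z+\sqrt\theta\,\xi v^\top$, where $Z$ and $\xi\in\R^m$ are standard Gaussian. Set
\begin{equation}
\label{eq:columns}
u=\xi/\|\xi\|_2,\qquad \tau^2=\theta\|\xi\|_2^2/k,\qquad \delta=k/d .
\end{equation}
Given $\xi$, the \emph{columns} of $X$ are nearly independent draws from $(1-\delta)\cN(0,I_m)+\delta\,\cN(\pm\tau u,I_m)$. The model is invariant under rotations of $\R^m$, so a reduction may choose $u$ to be flat on $g$ hidden coordinates and rotate at the end.

Any $o(g)$ of the hidden coordinates carry signal energy $o(\log d)$. Over all $d$ columns, they contribute a $\chi^2$-divergence of $d^{1+o(1)}\delta^2$, which vanishes when $\beta>1/2$. It is thus enough to imitate the interactions among large sets of hidden coordinates.

\textbf{Additional notation.}
Logarithms are natural unless marked, and $[n]=\{1,\dots,n\}$. For $n\in\Z_q$ we write $\cs(n)=\cos(2\pi n/q)$, and $|n|$ refers to the representative in $(-q/2,q/2)$. The \emph{phase} of $c=(a,b)\in\Z_q^{\lambda+1}$ is $\varphi(c)=\langle c,\bar s\rangle=b-\langle a,s\rangle$. For densities $P,Q$ let $\mathsf H^2(P,Q)=\int(\sqrt P-\sqrt Q)^2$. The total variation distance between their $N$-fold products is at most $\sqrt{N\,\mathsf H^2(P,Q)}$. Model parameters are assumed computable in time $\poly(d)$. We describe algorithms with real arithmetic. If tests read rounded inputs, then working with polynomially many bits adds a negligible error in total variation.

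\section{Our approach}
\label{sec:approach}

Section~\ref{sec:algorithms} builds a sampler from $K$. For a chosen index $t$, it produces planted data if $\bit_t(s)=0$ and null data if $\bit_t(s)=1$. Section~\ref{sec:guarantees} states what the sampler achieves and derives the lower bound.

\subsection{Algorithms}
\label{sec:algorithms}

\textbf{Shares.}
Choose positive integers $h,\kappa,g$ with $\kappa h\ge\lambda$ and $\kappa\le g\le\lambda$, and let $\Sigma=\Z_q^h$. Pad $s$ with zeros and cut it into pieces $s^{(0)},\dots,s^{(\kappa-1)}\in\Sigma$. Following \citet{shamir}, define
\[
x_i=\sum_{j=0}^{\kappa-1}i^{\,j}s^{(j)}\in\Sigma\qquad(i\in[g]).
\]
Each $x_i$ is a known linear function of $s$. For every $T\subseteq[g]$ with $|T|\ge\kappa$, Lagrange interpolation gives known matrices $R_{T,i}$ such that
\begin{equation}
\label{eq:lagrange}
s=\sum_{i\in T}R_{T,i}\,x_i .
\end{equation}
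Our samples have coordinates indexed by $[g]\times\Sigma$. The \emph{hidden coordinates} are $J=\{(i,x_i):i\in[g]\}$.

\textbf{Table lookup.}
For $c\in\Z_q^{\lambda+1}$ with binary expansions $c_l=\sum_jc_{l,j}2^j$, let $\Mul_t(c)=\sum_{l,j}c_{l,j}K_{t,l,j}$. Up to a small error, this multiplies the phase by $\bit_t(s)$. Algorithm~\ref{alg:lookup} uses it to read a table at the unknown address $x_i$. It is the known homomorphic evaluation of a branching program \citep{bv,cggi}.

\begin{algorithm}[ht]
\caption{Encrypted table lookup}
\label{alg:lookup}
\begin{algorithmic}[1]
\State \textbf{Input:} $K$, an index $i\in[g]$, a table $f:\Sigma\to\Z_q$
\State Compute $\sigma_1,\dots,\sigma_{\lambda\ell}\in\Sigma$, not depending on $s$, with $x_i=\sum_t\bit_t(s)\,\sigma_t$
\State $c^{0}(\sigma)\gets(0,f(\sigma))$ for all $\sigma\in\Sigma$
\For{$t=1$ \textbf{to} $\lambda\ell$ and all $\sigma\in\Sigma$}
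\State $c^{t}(\sigma)\gets c^{t-1}(\sigma)+\Mul_t\big(c^{t-1}(\sigma+\sigma_t)-c^{t-1}(\sigma)\big)$
\EndFor
\State \textbf{Return} $c^{\lambda\ell}(0)$
\end{algorithmic}
\end{algorithm}

\textbf{Planting one parity.}
Let $\bar q=(q+1)/2$. Define an even function $W:\Z_q\to[-1,1]$ by $W(n)=1$ for $|n|\le q/5$ and $W(n)=-1$ for $|n|\ge3q/10$. On the remaining points let $W$ be the constant, of size $\mo(1/q)$, that makes $\sum_nW(n)=0$. Then
\[
W(n)=\sum_{\omega\ne0}\widehat W(\omega)\,e^{2\pi\mathrm i\,\omega n/q}
\]
with real coefficients. Parseval's identity and the Cauchy--Schwarz inequality give $C_W:=\sum_\omega|\widehat W(\omega)|\le\sqrt q$.

Algorithm~\ref{alg:parity} encrypts the parity of random tables at the hidden addresses. It cannot decrypt the result. Instead it distributes the decryption over the tables, using \eqref{eq:lagrange}.

\begin{algorithm}[ht]
\caption{A parity on a set of hidden coordinates}
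\label{alg:parity}
\begin{algorithmic}[1]
\State \textbf{Input:} $K$, an index $t\in[\lambda\ell]$, a set $T\subseteq[g]$ with $|T|\ge\kappa$
\State Draw uniform tables $z_i:\Sigma\to\{0,1\}$ for $i\in T$, and a uniform bit $z_0$
\State For $i\in T$, let $c^{(i)}$ be the output of Algorithm~\ref{alg:lookup} on $(K,i,\bar qz_i)$
\State $(a,b)\gets\sum_{i\in T}c^{(i)}+z_0\,\Mul_t((0,\bar q))+(\text{a fresh encryption of }0)$
\State Draw $\omega$ with probability $|\widehat W(\omega)|/C_W$, and draw uniform $\rho_i\in\Z_q$ for $i\in T$
\For{$(i,\sigma)\in T\times\Sigma$, independently}
\State Draw $p_{i,\sigma}\in\{\pm1\}$ with mean $\cs(\langle\omega a,R_{T,i}\sigma\rangle+\rho_i)$, and set $w_{i,\sigma}\gets(-1)^{z_i(\sigma)}p_{i,\sigma}$
\EndFor
\State \textbf{Return} $w$ and the label $Y=\sign(\widehat W(\omega))\cdot\cs\big(\omega b+\sum_{i\in T}\rho_i\big)$
\end{algorithmic}
\end{algorithm}

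\textbf{Planting a perturbation.}
Let $\nu$ be an efficiently samplable distribution on a space $\Omega$. Every $F\in L^2(\nu^g)$ has an orthogonal (Efron--Stein) decomposition $F=\sum_{T\subseteq[g]}F_T$, where $F_T$ depends only on the variables in $T$ and has mean zero in each of them. Put
\[
F^{\lo}=\sum_{|T|<\kappa}F_T,\qquad F^{\hi}=\sum_{|T|\ge\kappa}F_T .
\]

\begin{definition}[Small perturbation]
\label{def:small}
A \emph{small perturbation} is a function given as a finite sum
\[
F(y)=\sum_jM_j\prod_{i=1}^gf_{j,i}(y_i),\qquad M_j>0,\quad|f_{j,i}|\le1,\quad M:=\sum_jM_j\le\frac1{2\cdot8^g\sqrt q},
\]
where the functions $f_{j,i}$ and their means $\bar f_{j,i}=\E_\nu f_{j,i}$ are efficiently computable.
\end{definition}

\begin{algorithm}[ht]
\caption{Sampling the high-degree part of a perturbation}
\label{alg:sampler}
\begin{algorithmic}[1]
\State \textbf{Input:} $K$, an index $t\in[\lambda\ell]$, a small perturbation $F$
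\State Draw $j$ with probability $M_j/M$, and draw a uniform subset $T\subseteq[g]$
\State Draw $y\in\Omega^{[g]\times\Sigma}$ with i.i.d.\ coordinates from $\nu$, and set $Y'\gets0$
\If{$|T|\ge\kappa$}
\State Obtain $(w,Y)$ from Algorithm~\ref{alg:parity} on $(K,t,T)$
\State For $(i,\sigma)\in T\times\Sigma$, redraw $y_{i,\sigma}$ with density $1+\frac12w_{i,\sigma}(f_{j,i}-\bar f_{j,i})$ relative to $\nu$
\State $Y'\gets Y\cdot4^{|T|-g}\prod_{i\notin T}\bar f_{j,i}$
\EndIf
\State With probability $\frac12(1+8^gC_WM\,Y')$ \textbf{return} $y$; otherwise start again
\end{algorithmic}
\end{algorithm}

\subsection{Simulation guarantees and computational thresholds}
\label{sec:guarantees}

\subsubsection{Simulation guarantees}
\label{sec:simulation}

The statements here hold for all large $\lambda$, for every secret $s$ and for every possible value of $K$. Probabilities refer to the coins of the algorithms and the fresh encryptions.

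\begin{lemma}
\label{lem:lookup}
For every $c$ we have $|\varphi(\Mul_t(c))-\bit_t(s)\varphi(c)|\le2\lambda^2\ell$. Algorithm~\ref{alg:lookup} runs in time $|\Sigma|\poly(\lambda)$, and its output $c$ satisfies $|\varphi(c)-f(x_i)|\le2\lambda^3\ell^2$.
\end{lemma}

\begin{theorem}
\label{thm:parity}
In Algorithm~\ref{alg:parity}, the array $w$ is uniform on $\{\pm1\}^{T\times\Sigma}$, and
\[
\E[Y\mid w]=\frac{1-\bit_t(s)}{2^{|T|}C_W}\prod_{i\in T}w_{i,x_i}.
\]
\end{theorem}

\begin{remark}
Two features of Theorem~\ref{thm:parity} matter. First, a single key serves all the overlapping sets $T$. Second, the identity is exact. The errors of homomorphic evaluation depend on the tables, and we will draw superpolynomially many samples in $\lambda$, so even a faint trace of these errors could be noticed. Averaging over the frequency $\omega$ removes them entirely.
\end{remark}

\begin{theorem}
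\label{thm:simulation}
Let $F$ be a small perturbation. Algorithm~\ref{alg:sampler} makes two attempts in expectation. Relative to $\nu^{[g]\times\Sigma}$, its output has density
\[
1+(1-\bit_t(s))\,F^{\hi}(y_J).
\]
\end{theorem}

An algorithm that notices $F^{\hi}$ therefore reads the bits of $s$. The next result compares the simulated density with a true mixture.

\begin{proposition}
\label{prop:hellinger}
Let $L_1$ be a probability density relative to $\nu$, and let $L(y)=\prod_{i=1}^gL_1(y_i)$. Let $\delta\in(0,1)$ and $E\subseteq\Omega^g$ be such that $F=\delta L\one_E$ is a small perturbation. Then
\[
\mathsf H^2\big(1-\delta+\delta L,\ 1+F^{\hi}\big)\le2\delta\int_{E^c}L\,d\nu^g+2^{g+4}\,\delta^2\,(\E_\nu L_1^2)^{\kappa}.
\]
\end{proposition}

\subsubsection{Computational thresholds}
\label{sec:thresholds}

We can now state the main result.

\begin{theorem}
\label{thm:main}
Fix $\zeta\in(0,1)$, $\alpha\in(\frac1{1+\zeta},1)$, and
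\[
\frac12<\beta\le\frac34,\qquad0<r<\big(1-\sqrt{1-\beta}\big)^2 .
\]
Let $\exp((\log d)^\zeta)\le m\le d$. If a polynomial-time test detects Model~\ref{model:gauss}, then circular LWE can be solved in time $\exp(\mo(\lambda^\alpha))$.
\end{theorem}

To see what this leaves to algorithms, we record the statistical limit and an efficient test. The first two parts adapt the classical analysis of sparse mixtures \citep{ingster,dj}.

\begin{proposition}
\label{prop:limits}
In Model~\ref{model:gauss}, let $m\to\infty$ and $m=d^{\gamma+o(1)}$ with $\gamma\ge0$.
\begin{enumerate}[label=(\roman*),leftmargin=*]
\item If $r<\beta-\frac12$, then no test detects the model.
\item If $\frac12<\beta<\frac34$ and $\beta-\frac12+\frac\gamma2<r<(1-\sqrt{1-\beta})^2$, then some test has error probability $o(1)$.
\item If $\beta<\frac{1-\gamma}2$, then thresholding $\|X\|_F^2$ has error probability $o(1)$.
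\end{enumerate}
\end{proposition}

For every $\beta\in(\frac12,\frac34)$, the interval in (ii) is nonempty when $\gamma$ is small enough. So under Assumption~\ref{ass} there is a detectable but hard phase at every sparsity exponent between $1/4$ and $1/2$, even with polynomially many samples. Since $1/12<(1-\sqrt{1/2})^2$, the two results give a complete picture along the line $r=1/12$.

\begin{corollary}
\label{cor:threshold}
Suppose that Assumption~\ref{ass} holds with exponent $\alpha$. Let $\frac1\alpha-1<\zeta<1$, let $\exp((\log d)^\zeta)\le m\le d^{o(1)}$, and let $r=1/12$. Then detection in Model~\ref{model:gauss} behaves as follows.
\begin{center}
\upshape
\begin{tabular}{ll}
\toprule
Sparsity exponent $1-\beta$ & Detection\\
\midrule
below $5/12$ & impossible\\
strictly between $5/12$ and $1/2$ & possible, but not in polynomial time\\
above $1/2$ & possible in linear time\\
\bottomrule
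\end{tabular}
\end{center}
\end{corollary}

\begin{remark}
The gap is polynomial in $k$ when the signal per feature is held fixed. When $k$ is held fixed, the hard interval of values of $\theta$ spans a constant factor, and this factor tends to infinity as $\beta$ decreases to $1/2$.
\end{remark}

\section{Extensions}
\label{sec:extensions}

In Section~\ref{sec:thresholds}, each call of the sampler produced one feature. If each call produces one observation instead, we obtain a polynomial gap in the sample size. The following model is a symmetrized form of the planted biclique distribution of \citet{fgrvx}.

\begin{model}[A hidden block of binary features]
\label{model:binary}
Fix $\beta>0$ and $\eta\in(0,1)$, and let $\delta=d^{-\beta}$ and $k=\lfloor(1-\eta)\log_2(1/\delta)\rfloor$. Under the null hypothesis we observe $m$ independent uniform vectors in $\{\pm1\}^d$. Under the planted hypothesis, a uniform set $S\subseteq[d]$ of size $k$ is drawn first. In each vector, independently with probability $\delta$, the entries in $S$ are then overwritten with one common uniform sign.
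\end{model}

The planted covariance matrix is block-diagonal. It has unit diagonal, entries $\delta$ between distinct features of $S$, and zeros elsewhere. Its leading eigenvector is $\one_S/\sqrt k$, so solving Sparse PCA amounts to finding $S$.

\begin{proposition}
\label{prop:binary}
In Model~\ref{model:binary}, the following hold with probability $1-o(1)$.
\begin{enumerate}[label=(\roman*),leftmargin=*]
\item If $m\ge24\,\delta^{-2}\log d$, then thresholding the sample covariance at $\delta/2$ recovers the blocks exactly.
\item If $m\ge\delta^{-1-\eta}\log^3d$, then a search over all sets of size $k$ identifies the correct hypothesis.
\end{enumerate}
\end{proposition}

Part (i) is the block-diagonalization step of \citet{dzz}. The next theorem shows that its sample exponent cannot be improved.

\begin{theorem}
\label{thm:binary}
Fix $\varepsilon>0$ and $\alpha\in(1/2,1)$, and let $m\le\delta^{-2+\varepsilon}$. Suppose that an algorithm with running time $\mathsf T(d)$ detects Model~\ref{model:binary}, or outputs $S$ with probability bounded away from zero. Then circular LWE can be solved in time $\poly(d)\,\mathsf T(d)$, where $d=\lceil\exp(\lambda^\alpha)\rceil$.
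\end{theorem}

\begin{remark}
Under Assumption~\ref{ass}, polynomial-time algorithms thus need $\delta^{-2+o(1)}$ samples. Suppose further that the assumption holds for every $\alpha<1$, as known attacks suggest. Then no algorithm as in Theorem~\ref{thm:binary} runs in time $d^{k^{1-\varepsilon'}}$ for a fixed $\varepsilon'\in(0,1)$. Indeed, $k=\Theta(\log d)$, so the attack would take time $\exp(\mo(\lambda^{\alpha(2-\varepsilon')}))$, and $\alpha(2-\varepsilon')<1$ for $\alpha$ close to $1/2$. Below the range of thresholding, exhaustive search is nearly the best possible method.
\end{remark}

\section{Discussion}
\label{sec:discussion}

We have derived two sharp computational thresholds for Sparse PCA from the security of homomorphic encryption. In both models, no efficient algorithm beats a second-moment method by a polynomial factor, although inefficient ones do.

Two limitations remain. First, each attempt of our sampler plants a single parity, so it only produces bounded likelihood ratios. This is the source of the condition $r<(1-\sqrt{1-\beta})^2$, and it keeps both the gap between $k$ and $k^2$ samples and the planted clique conjecture out of reach. Second, we use circularity in an essential way, since the hidden addresses are both the messages and the key. A proof from plain LWE would base the same thresholds on worst-case lattice problems.

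\appendix

\section{Additional related work}

Lattice assumptions have given lower bounds for other statistical problems. \citet{brst} introduce continuous LWE, whose samples are periodic along a hidden direction. \citet{gvv} derive its hardness from LWE, including for sparse hidden directions, and \citet{vardi} obtains hardness of learning juntas from subexponential LWE. A sparse LWE secret supplies one relation that involves all the hidden coordinates. A spike requires relations on all large subsets of them at once, which is what Theorem~\ref{thm:parity} adds.

Several of our ingredients have precedents. \citet{bbtv} rewrite an LWE sample in terms of a few symbols of a linear encoding of the secret. Turning a homomorphic computation into locally computed shares is the idea of spooky encryption \citep{dhrw}. \citet{abikn} relate planted graphs to secret sharing with short shares in the opposite direction, building cryptography from planted assumptions.

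On the statistical side, \citet{jkw} study phase transitions for rare and weak features, and \citet{dkwb} give low-degree evidence for the hardness of Sparse PCA. Removing the low-degree part of a planted density is the moment-matching idea behind statistical query lower bounds \citep{dks}. Measuring degree by the Efron--Stein decomposition appears in \citet{kunisky}.

\section{Deferred proofs}

\subsection{Proofs in Section~\ref{sec:simulation}}

\begin{proof}[Proof of Lemma~\ref{lem:lookup}]
The phase is linear, and $\varphi(K_{t,l,j})=2^j\bar s_l\bit_t(s)+e_{t,l,j}$ with $|e_{t,l,j}|\le\lambda$. Hence
\[
\varphi(\Mul_t(c))=\bit_t(s)\,\varphi(c)+\sum_{l,j}c_{l,j}e_{t,l,j},
\]
and the last sum has size at most $(\lambda+1)\ell\lambda\le2\lambda^2\ell$. It follows that $\varphi(c^t(\sigma))$ is within $2\lambda^2\ell$ of $\varphi\big(c^{t-1}(\sigma+\bit_t(s)\sigma_t)\big)$. Applying this $\lambda\ell$ times shows that $\varphi(c^{\lambda\ell}(0))$ is within $2\lambda^3\ell^2$ of $\varphi(c^0(x_i))=f(x_i)$. The algorithm evaluates $\Mul$ a total of $\lambda\ell|\Sigma|$ times.
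\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:parity}]
Write $\varphi=b-\langle a,s\rangle$, $z=(z_i)_{i\in T}$ and $a'=\omega a$.

\emph{Step 1: decoding.}
Let $n=z_0\bit_t(s)+\sum_{i\in T}z_i(x_i)$. Since $2\bar q=1$ in $\Z_q$, we have $n\bar q=(n\bmod2)\bar q+\lfloor n/2\rfloor$. By Lemma~\ref{lem:lookup}, $\varphi$ differs from $(n\bmod2)\bar q$ by at most
\[
2g\lambda^3\ell^2+2\lambda^2\ell+\lambda+g\le q/8,
\]
where we used $g\le\lambda$, $q\ge\lambda^5$ and $\ell=\mo(\log\lambda)$. Therefore $W(\varphi)=(-1)^n$ always holds.

\emph{Step 2: independence.}
The phase $\varphi$ is a function of $z$, $z_0$ and the error of the fresh encryption. The uniform part of that encryption makes $a$ uniform and independent of $(z,z_0,\varphi)$. As $\omega\ne0$ and $q$ is prime, $a'$ is uniform and independent of $(z,z_0,\varphi,\omega)$. The signs $p$ are generated from $(a',\rho)$ alone. Thus the three groups
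\[
(z,z_0,\varphi),\qquad\omega,\qquad(a',\rho,p)
\]
are independent. Since $z$ is uniform, $w$ is uniform and independent of $(a',\rho,p)$.

\emph{Step 3: averaging.}
Let $\psi_i=\langle a',R_{T,i}x_i\rangle+\rho_i$ and $\Psi=\sum_{i\in T}\psi_i$. By \eqref{eq:lagrange}, $\omega b+\sum_i\rho_i=\omega\varphi+\Psi$. Fix the first and third groups, which together determine $w$. The average of $Y$ over $\omega$ is
\[
\frac1{C_W}\operatorname{Re}\Big(e^{2\pi\mathrm i\Psi/q}\sum_\omega\widehat W(\omega)e^{2\pi\mathrm i\,\omega\varphi/q}\Big)=\frac{W(\varphi)\cs(\Psi)}{C_W}=\frac{(-1)^n\cs(\Psi)}{C_W}.
\]
If $\bit_t(s)=1$, this has mean zero given $(z,a',\rho,p)$, because $z_0$ is uniform and independent of these variables. So $\E[Y\mid w]=0$.

If $\bit_t(s)=0$, then $(-1)^n=\prod_{i\in T}w_{i,x_i}p_{i,x_i}$, and Step 2 gives
\[
\E[Y\mid w]=\frac1{C_W}\prod_{i\in T}w_{i,x_i}\cdot\E\Big[\cs(\Psi)\prod_{i\in T}\cs(\psi_i)\Big].
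\]
The $\psi_i$ are independent and uniform on $\Z_q$, and $\E[e^{2\pi\mathrm i\psi_i/q}\cs(\psi_i)]=1/2$. The last expectation therefore equals $2^{-|T|}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:simulation}]
Splitting each factor into its mean and its centered part gives
\begin{equation}
\label{eq:hi}
F^{\hi}(y)=\sum_jM_j\sum_{|T|\ge\kappa}\ \prod_{i\notin T}\bar f_{j,i}\prod_{i\in T}\big(f_{j,i}(y_i)-\bar f_{j,i}\big).
\end{equation}
Consider one attempt, and condition on $(j,T)$ with $|T|\ge\kappa$. The densities used in the redraw are valid, since $f_{j,i}-\bar f_{j,i}$ has mean zero and size at most $2$. Because $w$ is uniform, $y$ has law $\nu^{[g]\times\Sigma}$. By Bayes' rule, the signs $w_{i,\sigma}$ are independent given $y$, with means $\frac12(f_{j,i}(y_{i,\sigma})-\bar f_{j,i})$. Also $Y$ and $y$ are independent given $w$. Theorem~\ref{thm:parity} now yields
\[
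\E[Y'\mid y,j,T]=\frac{1-\bit_t(s)}{4^gC_W}\prod_{i\notin T}\bar f_{j,i}\prod_{i\in T}\big(f_{j,i}(y_{i,x_i})-\bar f_{j,i}\big).
\]
The law of $y$ is the same for all $(j,T)$, including those with $|T|<\kappa$. So $y$ is independent of $(j,T)$, and \eqref{eq:hi} gives
\[
\E[Y'\mid y]=\frac{(1-\bit_t(s))F^{\hi}(y_J)}{8^gC_WM}.
\]
The acceptance probability lies in $[0,1]$, as $|Y'|\le1$ and $8^gC_WM\le\frac12$. Given $y$, the attempt is accepted with probability $\frac12\big(1+(1-\bit_t(s))F^{\hi}(y_J)\big)$. Since $F^{\hi}$ has mean zero, it is accepted with overall probability $\frac12$, and the output has the stated density.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:hellinger}]
Norms are in $L^2(\nu^g)$. Let $P=1-\delta+\delta L$, $P'=1-\delta+F$ and $Q=1+F^{\hi}$. From \eqref{eq:hi} we get $|F^{\hi}|\le3^gM\le\frac12$, so $Q\ge\frac12$. Since $P\ge P'\ge0$ and $P'-Q=F^{\lo}-\delta$,
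\[
\|\sqrt P-\sqrt{P'}\|^2\le\int(P-P')\,d\nu^g=\delta\int_{E^c}L\,d\nu^g,\qquad\|\sqrt{P'}-\sqrt Q\|^2\le2\|F^{\lo}-\delta\|^2 .
\]
The function $F_T$ is an orthogonal projection of $\E[F\mid y_T]$, and $0\le\E[F\mid y_T]\le\delta\prod_{i\in T}L_1(y_i)$. As $\E_\nu L_1^2\ge1$, this gives
\[
\|F^{\lo}\|^2=\sum_{|T|<\kappa}\|F_T\|^2\le2^g\delta^2(\E_\nu L_1^2)^\kappa,\qquad\|F^{\lo}-\delta\|^2\le2^{g+2}\delta^2(\E_\nu L_1^2)^\kappa .
\]
We conclude with $\mathsf H^2(P,Q)\le2\|\sqrt P-\sqrt{P'}\|^2+2\|\sqrt{P'}-\sqrt Q\|^2$.
\end{proof}

\subsection{Proofs in Section~\ref{sec:thresholds}}

Recall $u,\tau,\delta$ from \eqref{eq:columns}. The vector $u$ is uniform on the sphere and independent of $\tau$. Call $\tau$ \emph{typical} if $|\tau^2/(2r\log d)-1|\le m^{-1/3}$. When $m\to\infty$, Chebyshev's inequality shows that $\tau$ is typical with probability $1-o(1)$. All estimates below are uniform over typical $\tau$.

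\begin{lemma}
\label{lem:iid}
Let $r<\beta/2$ and $m\to\infty$. Given $u$ and a typical $\tau$, the planted law of $X$ is within total variation distance $o(1)$ of the law with i.i.d.\ columns from
\begin{equation}
\label{eq:mixture}
(1-\delta)\,\cN(0,I_m)+\tfrac\delta2\,\cN(\tau u,I_m)+\tfrac\delta2\,\cN(-\tau u,I_m).
\end{equation}
\end{lemma}

\begin{proof}
Let $P_n$ be the law in which a uniform set of $n$ columns is shifted by $\pm\tau u$, with independent signs. The planted law is $P_k$, and the i.i.d.\ law is the mixture of $P_n$ over $n\sim\mathrm{Bin}(d,\delta)$.

To compare $P_n$ with $P_{n+1}$, reveal the positions of $n$ shifted columns. Among the other $d-n$ columns, either none is shifted or a uniformly chosen one is. The $\chi^2$-divergence between these two cases is $(\cosh\tau^2-1)/(d-n)$. So for $n\le d/2$, the distance between $P_n$ and $P_{n+1}$ is at most $(e^{\tau^2}/d)^{1/2}$. With probability $1-o(1)$ we have $|n-k|\le\sqrt k\log d$. In that case the distance between $P_n$ and $P_k$ is at most $(ke^{\tau^2}/d)^{1/2}\log d=d^{\,r-\beta/2+o(1)}=o(1)$.
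\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{Parameters.}
Given $\lambda$, set
\[
d=\lceil e^{\lambda^\alpha}\rceil,\qquad h=\Big\lfloor\frac{(\log d)^\zeta}{2\log q}\Big\rfloor,\qquad\kappa=\lceil\lambda/h\rceil,\qquad g=\kappa\lceil\log\lambda\rceil .
\]
Then $g=\mo(\lambda^{1-\alpha\zeta}\log^2\lambda)$, and $1-\alpha\zeta<\alpha$. For large $\lambda$ we therefore have
\begin{equation}
\label{eq:params}
g\le\lambda,\qquad g|\Sigma|\le m,\qquad g\log\log d=o(\log d),\qquad\kappa=o(g).
\end{equation}
The condition on $r$ is equivalent to $\beta-r>2\sqrt{r(1-\beta)}$. Fix $\varepsilon>0$ such that $\beta-r-\varepsilon>2\sqrt{r(1-\beta)}$.

\emph{The perturbation.}
Fix a typical $\tau$. Let $\nu=\cN(0,1)$, $\mu=\tau/\sqrt g$ and $L_1(y)=e^{\mu y-\mu^2/2}$. Then $L$ is the density of $\cN(\mu\one,I_g)$ relative to $\nu^g$. Partition $\R^g$ into grid cubes of side $1/\log d$. Let $E$ be the union of the cubes that meet
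\[
E_0=\{y:\ \|y\|_\infty\le\log d,\ \ \delta L(y)\le d^{-\varepsilon}\},
\]
and let $F=\delta L\one_E$.

By \eqref{eq:params}, there are at most $(2\log^2d+2)^g=d^{o(1)}$ such cubes, and they can be listed in time $\poly(d)$. On one cube, $\log L$ varies by at most $g\mu/\log d=o(1)$, so $F\le2d^{-\varepsilon}$ everywhere. The restriction of $F$ to a cube equals its supremum there times a product of univariate functions with values in $[0,1]$. Hence $F$ has the form in Definition~\ref{def:small} with $M\le d^{-\varepsilon+o(1)}$. Since $8^g\sqrt q=d^{o(1)}$, it is a small perturbation.

\emph{The error.}
Under $\cN(\mu\one,I_g)$, the variable $\log L$ has law $\cN(\tau^2/2,\tau^2)$, and $\|y\|_\infty>\log d$ has probability at most $d^{-2}$. The Gaussian tail bound and the choice of $\varepsilon$ give
\[
\int_{E^c}L\,d\nu^g\le d^{-(\beta-r-\varepsilon)^2/(4r)+o(1)}+d^{-2}=o(1/k).
\]
Moreover $(\E_\nu L_1^2)^\kappa=e^{\tau^2\kappa/g}=d^{o(1)}$. By Proposition~\ref{prop:hellinger} and $\beta>1/2$,
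\begin{equation}
\label{eq:error}
d\cdot\mathsf H^2\big(1-\delta+\delta L,\ 1+F^{\hi}\big)\le o(1)+d^{1-2\beta+o(1)}=o(1).
\end{equation}

\emph{The data.}
For an index $t$, build a matrix as follows. Draw $\tau$ from its law in \eqref{eq:columns}. If it is not typical, output a standard Gaussian matrix. Otherwise, obtain $d$ independent columns from Algorithm~\ref{alg:sampler} on $(K,t,F)$, and pad each to length $m$ with independent standard Gaussians. Multiply the matrix on the left by a Haar orthogonal matrix $O$, and multiply each column by an independent uniform sign. This takes expected time $\poly(d)$.

If $\bit_t(s)=1$, Theorem~\ref{thm:simulation} shows that the matrix has exactly the null law. Suppose that $\bit_t(s)=0$. By Theorem~\ref{thm:simulation} and \eqref{eq:error}, the padded columns are jointly within distance $o(1)$ of i.i.d.\ draws from
\[
(1-\delta)\,\cN(0,I_m)+\delta\,\cN(\tau\one_J/\sqrt g,\ I_m).
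\]
After the last two steps, such draws follow \eqref{eq:mixture} with $u=O\one_J/\sqrt g$. This vector is uniform on the sphere and independent of $\tau$. We have $r<\frac14<\frac\beta2$, so by Lemma~\ref{lem:iid} the matrix is within distance $o(1)$ of the planted law. The bound is uniform in $s$, $K$ and $t$.

\emph{Recovering the secret.}
Run the test on $\lambda$ independent null matrices. For each $t$, run it also on $\lambda$ independent matrices built as above. The acceptance probability for $t$ equals the null acceptance probability if $\bit_t(s)=1$, and differs from it by a positive constant if $\bit_t(s)=0$. By Hoeffding's inequality, comparing frequencies determines all $\lambda\ell$ bits with probability $1-e^{-\Omega(\lambda)}$. The expected time is $\poly(d)=\exp(\mo(\lambda^\alpha))$. Stopping at ten times this bound keeps the success probability above $2/3$.
\end{proof}

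\begin{proof}[Proof of Proposition~\ref{prop:limits}]
(i) Here $r<\beta/2$, so Lemma~\ref{lem:iid} applies. Given $u$ and a typical $\tau$, the $\chi^2$-divergence of $d$ draws from \eqref{eq:mixture} relative to the null law is at most $(1+\delta^2e^{\tau^2})^d-1$. This tends to zero, since $d\delta^2e^{\tau^2}=d^{1-2\beta+2r+o(1)}$.

(ii) Let $U$ be a $(1/d)$-net of the unit sphere of $\R^m$ with $|U|\le(3d)^m$. Put $t_0=2\sqrt{2r\log d}$ and $p_0=\Pr[\cN(0,1)\ge t_0]=d^{-4r+o(1)}$. Choose $\varepsilon>0$ with $1-2\beta+2r-2\varepsilon>\gamma$, and let $\Delta=d^{1-\beta-r-\varepsilon}$. For $u'\in U$, let $N(u')$ count the columns whose inner product with $u'$ is at least $t_0$. The test declares a spike if $N(u')\ge dp_0+\Delta$ for some $u'\in U$.

For $\beta\le\frac34$ we have $(1-\sqrt{1-\beta})^2\le\beta/3$. Thus $3r<\beta$, and
\begin{equation}
\label{eq:bernstein}
\min\Big\{\Delta,\ \frac{\Delta^2}{dp_0}\Big\}\ge d^{1-2\beta+2r-2\varepsilon-o(1)}\ge d^{\gamma+\Omega(1)}.
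\end{equation}
Under the null hypothesis, $N(u')\sim\mathrm{Bin}(d,p_0)$. By Bernstein's inequality, the test errs with probability at most $(3d)^m\exp(-d^{\gamma+\Omega(1)})=o(1)$.

Under the planted hypothesis, with probability $1-o(1)$, $\tau$ is typical and $v$ has at least $k/3$ positive entries. Condition on such $\tau,v$ and on $u$, and let $u'\in U$ be nearest to $u$. Then $\tau\langle u,u'\rangle=(\frac12+o(1))t_0$. So $N(u')$ is a sum of independent indicators with mean
\[
dp_0+\Delta'\ \ge\ (d-k)p_0+\tfrac k3\,d^{-r+o(1)},
\]
which gives $\Delta'\ge2\Delta$. By Chebyshev's inequality and \eqref{eq:bernstein}, the test errs with probability at most $4(dp_0+\Delta')/\Delta'^2=o(1)$.

(iii) Under the null hypothesis, $\|X\|_F^2$ has mean $md$ and variance $2md$. Under the planted hypothesis, it has mean $md+m\theta$ and variance $2m(d-1+(1+\theta)^2)$. Both variances are $o(m^2\theta^2)$, because $m\to\infty$ and $m^2\theta^2\ge d^{2-2\beta}\gg md$. Chebyshev's inequality applies with the threshold $md+m\theta/2$.
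\end{proof}

\subsection{Proofs in Section~\ref{sec:extensions}}

\begin{proof}[Proof of Proposition~\ref{prop:binary}]
(i) Each entry of the uncentered sample covariance is an average of $m$ independent signs. By Hoeffding's inequality, it deviates from its mean by $\delta/2$ or more with probability at most $2e^{-m\delta^2/8}\le2d^{-3}$. A union bound over the entries finishes the proof.

(ii) A uniform vector is constant on a given set of size $k$ with probability $p_0=2^{1-k}=\Theta(\delta^{1-\eta})$. A planted vector is constant on $S$ with probability at least $p_0+\delta/2$. Say that a set \emph{passes} if at least $m(p_0+\delta/4)$ vectors are constant on it. By Bernstein's inequality, a fixed set passes under the null hypothesis with probability $\exp(-\Omega(m\delta^{1+\eta}))\le\exp(-\Omega(\log^3d))$. The same bound holds for the probability that $S$ fails under the planted hypothesis. There are at most $d^k=\exp(\mo(\log^2d))$ sets, so it suffices to check whether some set passes.
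\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:binary}]
An algorithm that outputs $S$ yields a test: check whether its output passes, as in the previous proof, on $\lceil\delta^{-1-\eta}\log^3d\rceil$ further samples. Since $\eta<1$, the total number of samples is still at most $\delta^{-2+\varepsilon}$ after decreasing $\varepsilon$. We may therefore assume that the algorithm is a test.

Let $d=\lceil e^{\lambda^\alpha}\rceil$, $h=\kappa=\lceil\sqrt\lambda\rceil$ and $g=\kappa\lceil\log\lambda\rceil$. As $\alpha>1/2$, both $|\Sigma|$ and $8^g\sqrt q$ are $d^{o(1)}$. Let $k_0=\lceil k/g\rceil$, and let $\nu$ be uniform on $\Omega=\{\pm1\}^{k_0}$. Let $L_1$ be $2^{k_0}$ times the indicator of the all-ones string. Then $F=\delta L$ is a single product with
\[
M=\delta2^{gk_0}\le\delta2^{k+g}\le\delta^\eta d^{o(1)},
\]
so it is a small perturbation. Also $(\E_\nu L_1^2)^\kappa=2^{k_0\kappa}=d^{o(1)}$. Proposition~\ref{prop:hellinger} with $E=\Omega^g$ gives
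\begin{equation}
\label{eq:error2}
m\cdot\mathsf H^2\big(1-\delta+\delta L,\ 1+F^{\hi}\big)\le m\,\delta^2d^{o(1)}=o(1).
\end{equation}

Choose integers $0\le k_i\le k_0$ with $\sum_{i=1}^gk_i=k$. For an index $t$, draw $m$ independent outputs of Algorithm~\ref{alg:sampler} on $(K,t,F)$. In each output, keep the first $k_i$ signs of every string $y_{i,\sigma}$. This leaves $k|\Sigma|\le d$ features, of which exactly $k$ come from the hidden coordinates. Pad to $d$ features with uniform signs, apply one uniform permutation to the features, and multiply each vector by an independent uniform sign.

By Theorem~\ref{thm:simulation} and \eqref{eq:error2}, the result has the null law if $\bit_t(s)=1$, and is within distance $o(1)$ of the planted law if $\bit_t(s)=0$. The last step in the proof of Theorem~\ref{thm:main} now recovers $s$ with $\mo(\lambda^2\ell)$ calls to the test.
\end{proof}

\end{document}
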